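# Sharp Limits for the Loss-Based Extensions of Tukey's Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang's loss-based depth ranks a point by its largest mean loss over all one-dimensional projections. We determine how robust and how accurate its deepest points can be in dimension $p\ge2$, when the scale is known or is the median absolute deviation. Every unbounded loss $\rho$ in Zhang's class has breakdown point 1/2 on the line. For $p\ge2$, at a regular spherical model, we prove that the breakdown point is 1/2 if $z\rho'(z)$ is bounded and 0 otherwise, however ties are broken. With known scale, all these losses and all bounded even losses have maximum bias at least $\exp\{c/(1-2\epsilon)\}$ as the contamination $\epsilon$ approaches 1/2. The Cauchy loss attains this bound up to the value of $c$. For smooth even losses with bounded derivatives, and smooth spherical models with four moments, the set of sample deepest points has diameter of exact order $n^{-1/4}$. Finally, shifting the argument of a logarithmic loss gives breakdown point 1/2 together with error of order $\sqrt{p/n}+\epsilon$, for spherical data with finite variance and added outliers.

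Key words and phrases: *Data depth, breakdown point, maximum bias, projection pursuit, rate of convergence.*

AMS subject classifications: *Primary 62G35; secondary 62H12, 62G20.*

Short running title: *Loss-Based Depth*

## 1. Introduction

A univariate estimate can be carried to higher dimensions by judging each candidate in its least favorable projection. Applied to the median, this gives the deepest point of Tukey (1975), whose breakdown point under symmetry is 1/3 (Donoho and Gasko, 1992). Zhang (2002) applied the same principle to M-estimates, defined either by a monotone score or by a loss. He proved root-$n$ convergence for monotone scores, and a breakdown point of at least 1/3 when they are bounded and odd. For bounded losses he obtained a lower bound on the breakdown point which, with known scale, can be tuned close to 1/2. For unbounded losses he proved consistency. His results leave open whether a fixed score or loss can reach 1/2, and how fast the loss-based estimates converge.

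Much of the later work concerns the dispersion depth from the same paper (Chen, Gao and Ren, 2018; Paindaveine and Van Bever, 2018; Adrover and Ruiz, 2025) or other generalizations of Tukey's depth (She, Tang and Liu, 2021). To our knowledge, the two questions have not been answered. The closest results concern ordinary M-estimates. On the line, unbounded losses of Zhang's type have breakdown point 1/2 (Huber, 1984; Zhang and Li, 1998). In regression with fixed design, Mizera and Müller (1999) related breakdown to the exponent of regular variation of the loss, and found slowly varying losses to be the best.

We show that the maximum over projections changes this picture as soon as $p=2$. Huber's loss then has breakdown point zero, and so does a loss growing as slowly as $\log z\,\log\log z$. The value 1/2 survives exactly when $z\rho'(z)$ is bounded. With known scale, this forces a bias that is exponential in $1/(1-2\epsilon)$. The root-$n$ theorem does not extend to smooth even losses either, because the deepest points fill a flat set of diameter of order $n^{-1/4}$. The last defect is removed by shifting the loss.

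Section 2 fixes the setting and gives an inequality for logarithmic losses. Section 3 contains the results on rates, breakdown and bias. Section 4 treats the shifted loss. All proofs are in Section 5.

## 2. Depth functions based on a loss

### 2.1. Losses, scales and models

Throughout, $p\ge2$. For a distribution $P$ on $R^p$ and a function $g\ge0$, Zhang's outlyingness is
$$O_g(\theta)=\sup_{\|a\|=1}\int g\big(a^\tau(x-\theta)/s(a)\big)\,dP(x),\tag{2.1}$$
and the depth is $1/(1+O_g)$. Let $M(P)$ be the set of deepest points, that is, of minimizers of $O_g$. A sample is identified with its empirical distribution.

We consider two scales. The *known scale* is $s(a)=1$. The *MAD scale* is the median absolute deviation of $a^\tau x$ from its median under $P$, with medians taken as midpoints. The second choice makes $M$ affine equivariant, so its results for spherical models transfer to elliptic ones.

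A *loss* is an even function $\rho$ which is nondecreasing on $[0,\infty)$ and vanishes exactly at 0. We use Zhang's two classes.

$(B)$. $\rho(z)\to1$ as $z\to\infty$.

$(U)$. $\rho$ is unbounded and has a continuous derivative $\psi$. For some $z_0$, $\psi$ is nondecreasing on $[0,z_0]$ and nonincreasing on $[z_0,\infty)$.

Under $(U)$, $\psi$ is bounded, is positive on $(0,\infty)$ and has a limit $\psi_\infty$. On $[0,\infty)$, $\rho$ is within a constant of the concave function $\int_0^z\psi(\max\{u,z_0\})du$. Hence
$$\rho(u+v)\le\rho(u)+\rho(v)+C_\rho.\tag{2.2}$$
Put
$$K=\sup_{z>0}z\psi(z).$$
We call a loss in $(U)$ *logarithmic* if $K<\infty$. The Cauchy loss $\log(1+z^2)$ is an example, with $K=2$. For a logarithmic loss,
$$\rho(vz)\ge\rho(z)+K\log v,\qquad0<v\le1,\tag{2.3}$$
and (2.2) holds with $C_\rho=K\log2$.

The model distribution $F$ is assumed to satisfy the following condition.

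$(F)$. $F$ is spherical about 0, with a positive density and a finite first moment. Its one-dimensional marginal $Z$ has a continuous density which is strictly decreasing on $[0,\infty)$. When the MAD scale is used, units are chosen so that $|Z|$ has median 1.

Then $G(t)=E\rho(Z-t)$ is even and strictly increasing in $|t|$.

### 2.2. An inequality for logarithmic losses

**Proposition 2.1.** *Let $\rho$ be logarithmic and $\int\rho(\|x\|)dP<\infty$. Suppose that $P\ge Q$ for a measure $Q$ of mass $1-\epsilon>1/2$, and that $0<s_-\le s(a)\le s_+<\infty$ for all $a$. Put $A=\sup_{\|a\|=1}\int\rho(a^\tau x/s_-)dQ$. Then, for every $\theta$,*
$$O_\rho(\theta)-O_\rho(0)\ge(1-2\epsilon)\rho(\|\theta\|/s_+)-2A-K\log(8s_+/s_-).$$

No symmetry is assumed, and the dimension does not appear in the bound.

## 3. Limits on the deepest points

In this section $g=\rho$.

### 3.1. Rate of convergence

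Let $M_n$ be the set of deepest points of an i.i.d. sample of size $n$ from $F$, with $p$ fixed.

**Theorem 3.1.1.** *Let $\rho$ be a loss with three bounded continuous derivatives. Let $F$ satisfy $(F)$ and have a continuously differentiable density and a finite fourth moment. Use either scale. For each $\delta>0$ there are $c,C>0$ such that, for all large $n$, with probability at least $1-\delta$:*

*(i) $M_n$ lies in the ball of radius $Cn^{-1/4}$ about 0;*

*(ii) $M_n$ contains a $(p-1)$-dimensional disc of radius $cn^{-1/4}$ whose centre is within $Cn^{-1/2}$ of 0.*

**Remark 3.1.1.** The theorem covers bounded losses such as $1-e^{-z^2}$, the Cauchy loss, and the strictly convex loss $\log\cosh z$. It concerns the whole set $M_n$. By (ii), some deepest points are root-$n$ consistent, but the depth gives the same value to points at distance of order $n^{-1/4}$.

**Remark 3.1.2.** The squared loss with known scale shows where the ties come from. Here $O_\rho(\theta)$ is the largest eigenvalue of $\hat\Sigma+(\bar x-\theta)(\bar x-\theta)^\tau$, where $\hat\Sigma$ is the sample covariance matrix. If $\hat\Sigma$ has eigenvalues $l_1>\dots>l_p$, the minimizers form a flat ellipsoid with semi-axes $\sqrt{l_1-l_j}$.

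### 3.2. Breakdown and bias

Let $H$ range over the distributions with $\int\rho(\|x\|)dH<\infty$, so that (2.1) is finite. For $P=(1-\epsilon)F+\epsilon H$, define
$$b^-(\epsilon)=\sup_H\inf_{\theta\in M(P)}\|\theta\|,\qquad b^+(\epsilon)=\sup_H\sup_{\theta\in M(P)}\|\theta\|.$$
The maximum bias of any rule that selects a deepest point lies between $b^-$ and $b^+$. Its asymptotic breakdown point is the infimum of the $\epsilon$ at which that bias is infinite. By translation equivariance of $M$, this is at most 1/2.

**Theorem 3.2.1.** *Assume $(U)$ and $(F)$, and use either scale.*

*(i) If $K<\infty$, then $b^+(\epsilon)<\infty$ for all $\epsilon<1/2$, with a bound depending only on $\epsilon$, $\rho$ and the law of $Z$.*

*(ii) If $K=\infty$, then $b^-(\epsilon)=\infty$ for all $0<\epsilon<1/2$.*

*Thus the asymptotic breakdown point is 1/2 in the first case and 0 in the second, whichever deepest point is selected.*

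The same division occurs at each finite sample.

**Theorem 3.2.2.** *Assume $(U)$, and consider any $n>2p+2$ points in general position.*

*(i) If $K<\infty$, all deepest points stay bounded when $m$ observations are replaced, provided that $m<n/2$ for the known scale and $m<n/2-p$ for the MAD scale.*

*(ii) If $K=\infty$ and $\psi$ is Lipschitz, then for either scale, replacing one observation can make the diameter of the set of deepest points arbitrarily large.*

*(iii) If $K=\infty$ and the scale is known, replacing two observations can move all deepest points outside any given ball.*

Since only logarithmic losses reach 1/2, we obtain a bias bound for both classes.

**Theorem 3.2.3.** *Assume $(F)$, let the scale be known, and put $\mu=E\rho(Z)$. For every loss in $(B)$ or $(U)$ there is $c>0$ such that*
$$b^-(\epsilon)\ge\exp\{c/(1-2\epsilon)\}$$
*for all $\epsilon<1/2$ close enough to 1/2. Under $(B)$, in fact, $b^-(\epsilon)=\infty$ for $\epsilon>(1-\mu)/(2-\mu)$. For the Cauchy loss, in every dimension,*
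$$b^+(\epsilon)\le\exp\{(\mu+\log8)/(1-2\epsilon)\}.$$

**Remark 3.2.1.** The value $(1-\mu)/(2-\mu)$ is Zhang's lower bound for bounded losses with known scale, which is therefore exact here.

**Remark 3.2.2.** For $p=1$ and standard normal $Z$, Huber's loss with corner $k$ has maximum bias $b$ given by $(1-\epsilon)E\psi(b-Z)=\epsilon k$. This yields $b\le k+\{2\log(1/(1-2\epsilon))\}^{1/2}$. With $\eta=1-2\epsilon$, the passage from one dimension to two thus raises the best bias from order at most $\sqrt{\log(1/\eta)}$ to $e^{c/\eta}$.

## 4. A shifted loss

The slow rate in Theorem 3.1.1 arises because $G'(0)=0$. We remove this degeneracy by taking $g(z)=\rho(z-\lambda)$ with a fixed $\lambda>0$. The shift does not displace the centre of the model, since (2.1) contains both $a$ and $-a$.

**Theorem 4.1.** *Let $\rho$ be logarithmic and $g(z)=\rho(z-\lambda)$, and use either scale.*

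*(i) The conclusions of Theorems 3.2.1(i) and 3.2.2(i) hold for $g$, with bounds that also depend on $\lambda$.*

*(ii) Assume $(F)$ and $EZ^2<\infty$, and fix $\delta>0$ and $\epsilon_0<1/2$. There is a constant $C$, depending only on $\delta,\epsilon_0,\rho,\lambda$ and the law of $Z$, with the following property. If $n\ge Cp$, then with probability at least $1-\delta$ an i.i.d. sample of size $n$ from $F$ is such that, after any $m$ points are added with $\epsilon=m/(n+m)\le\epsilon_0$, every deepest point satisfies*
$$\|\theta\|\le C\big(\sqrt{p/n}+\epsilon\big).$$

**Remark 4.1.** At the normal model this is the minimax rate under contamination (Chen, Gao and Ren, 2018). Comparable properties are known for the projection median (Zuo, 2003; Depersin and Lecué, 2023). The theorem shows that a single fixed score in (2.1), for example $\log\{1+(z-1)^2\}$, attains both the optimal breakdown point and the optimal rate.

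## 5. Proofs of the main results

We use four standard facts on empirical processes (van der Vaart and Wellner, 1996).

- The law of large numbers is uniform over a compact parameter set for a continuous family with an integrable envelope.
- In a Euclidean parameter set, the uniform error is $O_p(n^{-1/2})$ if the family is Lipschitz in the parameter and its envelope and Lipschitz constant are square integrable.
- The expected uniform error over halfspaces is at most an absolute constant times $\sqrt{p/n}$.
- For Lipschitz $g$, symmetrization and contraction bound the expected uniform error over $\{g(b^\tau x-t):\|b\|,|t|\le T\}$ by a constant times $T\,\mathrm{Lip}(g)\{(1+E\|x\|^2)/n\}^{1/2}$.

We also use the theorem of Danskin (1967). If $f(v,u)$ and $\partial_uf$ are continuous and $v$ ranges over a compact set, then the right derivative of $\max_vf(v,u)$ is the largest value of $\partial_uf$ at a maximizer.

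**Proof of Proposition 2.1:** Fix a unit vector $a_0$ and a two-dimensional subspace containing $a_0$ and $\theta$. Let $\langle\cdot\rangle$ denote the average over a half of its unit circle on which $a^\tau\theta\ge0$.

For each $x$, on this circle $a^\tau x=r\cos(\omega-\omega_x)$, where $\omega$ is the angle of $a$ and $r\ge|a_0^\tau x|$. The mean of $\log|\cos|$ over any half circle is $-\log2$. Writing $b=a/s(a)$, we obtain from (2.3)
$$\begin{aligned}\langle\rho(b^\tau x)\rangle&\ge\rho\big(a_0^\tau x/s(a_0)\big)-K\log(2s_+/s_-),\\ \langle\rho(b^\tau\theta)\rangle&\ge\rho(\|\theta\|/s_+)-K\log2.\end{aligned}\tag{5.1}$$
By (2.2), $\rho(b^\tau(x-\theta))\ge|\rho(b^\tau\theta)-\rho(b^\tau x)|-K\log2$. Use one sign under $Q$ and the other under $P-Q$. This gives
$$O_\rho(\theta)\ge\int\rho(b^\tau x)dP+(1-2\epsilon)\rho(b^\tau\theta)-2A-K\log2.$$
Now average, apply (5.1), and take the supremum over $a_0$. ∎

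Theorem 3.1.1 needs a quadratic peak at finite $n$ and at all distances, although the MAD is not smooth in $a$. The next lemma shows that most small tilts of any continuous function have such a peak. It is a perturbed form of the argument behind Minty's (1962) parametrization and Jensen's lemma (see Crandall, Ishii and Lions, 1992).

**Lemma 5.1.** *Let $U\subset R^p$ be an open ball of radius at most 1, and let $E\subset U$ be compact and nonempty. For $\|\xi\|\le2L$, let*
$$\Lambda(v,\xi)=\Lambda_0(v)+\xi^\tau v+r(v,\xi),$$
*where $\Lambda_0$ is continuous on $E$ and $r(\cdot,\xi)$ is $C^2$ on $U$. Suppose that $\nabla_vr$ and $\nabla_v^2r$ are $\delta$-Lipschitz in $\xi$, with $\delta\le1/10$. Let $0<c\le L/2$. Call $\xi$ good if some $v^*\in E$ satisfies*
$$\Lambda(v,\xi)\le\Lambda(v^*,\xi)-\tfrac c4\|v-v^*\|^2\quad\text{for all }v\in E.$$
*Then the good points occupy at least a fraction $\{(1-5\delta)L/(L+2c)\}^p$ of the ball $\|\xi\|\le L+2c$.*

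**Proof:** We may centre $U$ at 0. For $\|\eta\|\le L$, choose a maximizer $v^*=v^*(\eta)$ of $\Lambda(v,\eta)+c\|v\|^2/2$ on $E$. By the contraction principle there is $\xi=\xi(\eta)$, with $\|\xi-\eta\|\le2c$, such that
$$\xi=\eta+cv^*-\{\nabla_vr(v^*,\xi)-\nabla_vr(v^*,\eta)\}.\tag{5.2}$$
The function $\Lambda(v,\xi)-\Lambda(v,\eta)-c\|v\|^2/2$ is defined on all of $U$. Its gradient vanishes at $v^*$, and its Hessian is at most $(2c\delta-c)I\le-cI/2$. Hence $\xi$ is good.

Take two values of $\eta$, and let $\Delta$ denote the corresponding differences. Adding the two inequalities that define $v^*$ gives $\Delta\eta^\tau\Delta v^*\ge-\delta\|\Delta\eta\|\|\Delta v^*\|$. With $N^2=\|\Delta\eta\|^2+c^2\|\Delta v^*\|^2$, it follows that $\|\Delta\eta+c\Delta v^*\|\ge(1-\delta)N$. The term in braces in (5.2) changes by at most
$$\delta\|\Delta\xi\|+\delta\|\Delta\eta\|+2c\delta\|\Delta v^*\|\le\delta\|\Delta\xi\|+3\delta N.$$
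Therefore $\|\Delta\xi\|\ge(1-5\delta)\|\Delta\eta\|$. The ball of radius $L$ is thus the image of a set of good points under a map with Lipschitz constant $(1-5\delta)^{-1}$. The set of all good points is closed, and comparing volumes proves the lemma. ∎

**Proof of Theorem 3.1.1:** "With high probability" means with probability tending to one.

*Step 1. Preliminaries and part (i).* Put
$$S=\{a/s(a):\|a\|=1\},\qquad f(b,t)=\frac1n\sum_{i=1}^n\rho(b^\tau x_i-t),\qquad\Phi(b)=\inf_tf(b,t).$$
The set $S$ is compact and symmetric, $\Phi$ is even, and $O_\rho(\theta)=\max_{b\in S}f(b,b^\tau\theta)$.

By the bound for halfspaces, uniformly in $a$, the middle order statistics of the $a^\tau x_i$ are $O_p(n^{-1/2})$. Likewise, those of their absolute deviations are $1+O_p(n^{-1/2})$. In particular $\sup_a|s(a)-1|=O_p(n^{-1/2})$.

We work on the annulus $1/2\le\|b\|\le2$. The mean $\bar f(b,t)=E\rho(\|b\|Z-t)$ is even in $t$ and strictly increasing in $|t|$. Integration by parts against the strictly unimodal density of $Z$ gives $\partial_t^2\bar f(b,0)>0$. Choose $T$ with
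$$\rho(T/2)\,F(\|x\|\le T/8)>E\rho(2Z).$$
With high probability, $f(b,t)>\sup_{b'}f(b',0)$ for all $b$ and all $|t|\ge T$.

For $|t|\le T$, the derivatives of $f$ up to order three converge uniformly to those of $\bar f$. For $f$, $\partial_tf$ and $\nabla_b\partial_tf$ the error is $O_p(n^{-1/2})$. Hence, with high probability, $f(b,\cdot)$ has a unique minimizer $m(b)$, and $m$ is $C^2$ by the implicit function theorem. Since $\partial_t\bar f(b,0)=0$ for all $b$, we have, uniformly,
$$m,\ \nabla m=O_p(n^{-1/2}),\qquad\nabla^2m=o_p(1).\tag{5.3}$$

Let $\theta\in M_n$, and take $b\in S$ in the direction of $\theta$. Then
$$f(b,b^\tau\theta)\le O_\rho(0)=E\rho(Z)+O_p(n^{-1/2}),$$
and $|b^\tau\theta|\le T$ with high probability. On this range $\bar f(b,t)\ge\bar f(b,0)+c_0t^2$ for some $c_0>0$. Thus $\|\theta\|^2=O_p(n^{-1/2})$ uniformly on $M_n$, which is (i).

*Step 2. A quadratic peak gives the disc.* We prove below that, for small $c_1>0$ and large $n$, with probability as close to one as desired, some $b^*\in S$ satisfies
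$$\Phi(b)\le\Phi(b^*)-c_1n^{-1/2}\min\{\|b-b^*\|,\|b+b^*\|\}^2,\qquad b\in S.\tag{5.4}$$
Assume (5.4). Let $\theta=m(b^*)b^*/\|b^*\|^2+u$ with $u\perp b^*$, so that $b^{*\tau}\theta=m(b^*)$. By symmetry it is enough to consider $b\in S$ at least as close to $b^*$ as to $-b^*$. By (5.3),
$$|b^\tau\theta-m(b)|\le\{\|u\|+O_p(n^{-1/2})\}\|b-b^*\|.$$
Also $f(b,t)\le\Phi(b)+\|\rho''\|_\infty(t-m(b))^2/2$. So $O_\rho(\theta)\le\Phi(b^*)$ whenever $\|u\|\le cn^{-1/4}$, with $c$ small. Every $\theta'$ satisfies $O_\rho(\theta')\ge f(b^*,b^{*\tau}\theta')\ge\Phi(b^*)$. Hence all these $\theta$ are deepest, which is (ii).

*Step 3. A perturbation that leaves the scale unchanged.* The function $z\psi(z)$ vanishes at 0 and is positive somewhere. So there is $z>0$, $z\ne1$, with $\psi(z)>0$ and $\psi(z)+z\psi'(z)>0$.

Let $\varphi\ge0$ be smooth, supported near a point $x_0$, with $\int\varphi\,dF=1$. For $\|\xi\|\le2$, move the observations to
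$$x_i^\xi=x_i+n^{-1/2}\varphi(x_i)\xi.$$
The density of one observation changes by $O(\|\xi\|/\sqrt n)$, and only on a compact set where it is bounded below. Its squared Hellinger distance from $F$ is thus $O(\|\xi\|^2/n)$. The laws of the original and perturbed samples therefore differ by at most $C_1\|\xi\|$ in total variation.

Let $\Phi_\xi$ and $m_\xi$ refer to the perturbed sample. Apply the uniform law of large numbers with $\xi/\sqrt n$ as an additional parameter. As in Step 1, $m_\xi\to0$ in $C^2$, uniformly in $\xi$, in probability. Differentiating at the minimizer gives
$$\sqrt n\,\nabla_\xi\Phi_\xi(b)=\frac bn\sum_{i=1}^n\psi\big(b^\tau x_i^\xi-m_\xi(b)\big)\varphi(x_i)\ \longrightarrow\ h(b)=b\int\psi(b^\tau x)\varphi(x)\,dF.\tag{5.5}$$
This convergence also holds in $C^2$ in $b$, uniformly in $\xi$, in probability.

Suppose that $a_0^\tau x_0=z$ for a unit vector $a_0$, and take the support of $\varphi$ small. For $a$ near $a_0$, the projections of the moved observations stay in a compact subinterval of $(0,\infty)$ that excludes 1. By Step 1, with high probability they affect neither the median nor the MAD. So for a small closed ball $N$ about $a_0$, the set $S\cap N$ does not depend on $\xi$. For the known scale this is trivial.

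*Step 4. Proof of (5.4).* First fix a unit vector $a_0$ and take $x_0=za_0$. As the support of $\varphi$ shrinks, the derivative of $h$ at $a_0$ tends to the invertible matrix $\psi(z)I+z\psi'(z)a_0a_0^\tau$. We may therefore assume that $h$ is a $C^2$ diffeomorphism from a neighborhood of $a_0$ onto a neighborhood of a closed ball $\bar U$ of radius at most 1, with $h(N)\subset U$.

By (5.5), Lemma 5.1 applies with $\delta=o_p(1)$ to
$$\Lambda(v,\xi)=\sqrt n\,\Phi_\xi(h^{-1}(v)),\qquad E=h(S\cap N).$$
Take $c=L^2$ with $L\le1/2$, and average the total variation bound over $\|\xi\|\le L+2L^2$. The probability that $\xi=0$ is not good is at most
$$2C_1L+1-(1+2L)^{-p}+o(1).$$
This is small when $L$ is small. Since $h$ is bi-Lipschitz on $N$, outside an event of small probability $\sqrt n\,\Phi$ has a quadratic peak on $S\cap N$, with a constant independent of $n$.

Next fix unit vectors $a_0\ne\pm a_1$, and choose $x_0$ with $a_0^\tau x_0=a_1^\tau x_0=z$. For $\varphi$ of small support, $h(a_0)\ne h(a_1)$. So there are a unit vector $e$, a number $\gamma>0$ and small closed balls $N_0,N_1$ about $a_0,a_1$ such that $e^\tau(h(b)-h(b'))\ge2\gamma$ on $N_0\times N_1$. By (5.5), with high probability,
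$$\Gamma(y)=\sqrt n\Big(\max_{S\cap N_0}\Phi_{ye}-\max_{S\cap N_1}\Phi_{ye}\Big)$$
increases in $y$ at rate at least $\gamma$. Averaging over $|y|\le L$ gives
$$\Pr(|\Gamma(0)|\le L^2)\le C_1L+L/\gamma+o(1).$$

Finally, cover the unit sphere by the interiors of finitely many balls $N$. Choose $\ell>0$ so that every ball of radius $2\ell$ centred on the sphere lies in one of them. Cover the compact set of pairs of unit vectors with $\min_\pm\|a\pm a'\|\ge\ell$ by the interiors of finitely many products $N_0\times N_1$.

Let $b^*$ maximize $\Phi$ on $S$. With high probability, for every $b\in S$, either $b^*$ and one of $\pm b$ share a ball $N$, or $(b^*,b)$ lies in one of the products. In the first case the quadratic peak on $S\cap N$ must be at $b^*$. In the second case $\Phi(b)\le\Phi(b^*)-L^2n^{-1/2}$. A union bound, with $L$ small, proves (5.4). ∎

**Proof of Theorem 3.2.1:** (i) An interval carrying half of a projection of $P$ has probability at least $1/2-\epsilon$ under the law of $Z$. Also, a sufficiently long fixed interval carries more than half of every projection. So the MAD lies between positive constants depending only on $\epsilon$ and the law of $Z$. Now apply Proposition 2.1 with $Q=(1-\epsilon)F$.

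(ii) Let $R\to\infty$ through points at which $z\psi(z)$ attains its maximum over $[0,R]$. Then $\kappa=R\psi(R)\to\infty$. We have $\psi(z)\le\kappa/z$ on $(0,R]$ and $\psi(z)\ge\psi(R)$ on $[R/2,R]$. Hence
$$\kappa\min\{1-v,1/2\}\le\rho(R)-\rho(Rv)\le\kappa\log(1/v),\qquad0\le v\le1.\tag{5.6}$$
Let $e_1,e_2$ be the first two coordinate vectors. In (2.1) we may assume that the first coordinate $a_1$ of $a$ is nonnegative. For each scale we find a point that, for large $R$, is strictly deeper than all points of any given ball $\|\theta'\|\le L$. Write $t=e_1^\tau\theta'$.

*Known scale.* Let $Q$ have mass $1-2w>w>0$ and a finite first moment. For the theorem, take $Q=(1-2w)F$ and $w=\epsilon/2$. Define
$$B(t)=\int\rho(e_1^\tau x-t)\,dQ-w\psi_\infty t.$$
This function is $C^1$. By (2.2) and the bound $\rho(t)\ge\psi_\infty|t|-C$, it is at least $(1-3w)\rho(t)-C'$. It therefore has a global minimizer $\alpha$. Choose $\beta>0$ with $\rho(\beta)>1/2$. Form $P$ by adding to $Q$ a mass $w$ at each of
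$$Re_1,\qquad\alpha e_1+\beta\sqrt\kappa\,e_2.$$

Let $\theta=\theta'+u\sqrt\kappa\,e_2$ with $|u|\le1$, and write $a=(a_1,d/\sqrt\kappa)$ with $d\in R^{p-1}$. By (5.6), $\rho(R)-\rho(Ra_1)$ is at least $\|d\|^2/2$, and it tends to $\|d\|^2/2$ uniformly for bounded $d$. Since $\rho$ is Lipschitz, the integral in (2.1), minus $w\rho(R)$, is at most $C(1+\|d\|)-w\|d\|^2/2$. So only bounded $d$ matter.

For such $d$, with first coordinate $v$, we have $a^\tau\theta=t+uv+o(1)$ and
$$\rho(Ra_1-a^\tau\theta)=\rho(Ra_1)-\psi_\infty a^\tau\theta+o(1).$$
Thus, uniformly in $\theta'$ and $u$, $O_\rho(\theta)-w\rho(R)$ tends to
$$V(t,u)=\max_{v\in R}\big\{B(t+uv)+w\rho(\alpha-t+(\beta-u)v)-wv^2/2\big\}.$$

Giving $v$ the sign of $\alpha-t$ shows that $V(t,0)\ge V(\alpha,0)$ for all $t$. At $(\alpha,0)$ the maximizers $v$ are nonzero by the choice of $\beta$, and they satisfy $\beta\psi(\beta v)=v$. At each of them, the $u$-derivative of the expression in braces is
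$$vB'(\alpha)-wv\psi(\beta v)=-wv^2/\beta<0.$$
By Danskin's theorem, $V(\alpha,u)<\inf_tV(t,0)$ for small $u>0$. For large $R$, therefore, no deepest point lies in the given ball.

*MAD scale.* It suffices to treat small $\epsilon=4w$. Choose $0<\gamma<1$ with $\psi(\gamma)<\psi(1)$, and put $\beta=\kappa^{3/4}$. Form $P$ by adding to $(1-4w)F$ a mass $w$ at each of
$$Re_1,\quad-Re_1,\quad\beta e_2,\quad-\gamma\beta e_2.$$
Every projection has median 0, and its MAD lies in a fixed interval $[s_-,s_+]$ with $s_->0$. Put $v=\beta a_2$. When $Ra_1>s_+$, the MAD is a nondecreasing function of $|v|$ alone. It equals 1 for $|v|\le1$, since $(1-4w)/2+2w=1/2$, and it exceeds 1 for $|v|>1$. In particular, for large $R$, $a_1/s(a)\le1$ for all $a$.

Let $\theta=\theta'+u\beta e_2$ with $|u|\le1$. By (5.6), the integral in (2.1), minus $2w\rho(R)$, is at most
$$C\beta-2w\kappa\min\{1-a_1/s(a),1/2\}.$$
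At $a=e_1$ the same difference is bounded. Since $\beta/\kappa\to0$, nearly maximizing directions satisfy $a_1\to1$ and $s(a)\to1$, and hence $\limsup|v|\le1$.

Conversely, each $|v|\le1$ is realized by a direction in the span of $e_1,e_2$ with
$$\rho(R)-\rho(Ra_1)=O(\kappa/\beta^2)\to0.$$
For bounded $y$ we also have $\rho(x-y)+\rho(x+y)-2\rho(x)\to0$ as $x\to\infty$. It follows that, uniformly in $\theta'$ and $u$, $O_\rho(\theta)-2w\rho(R)$ tends to
$$V(t,u)=\max_{|v|\le1}\big\{(1-4w)G(t+uv)+w\,k(v,t+uv)\big\},$$
where $k(v,t)=\rho(v-t)+\rho(\gamma v+t)$.

Now $\partial_tk(\pm1,0)=\mp(\psi(1)-\psi(\gamma))$. So there is $t_0>0$, independent of $w$, such that $\max_\pm k(\pm1,t)\ge k(1,0)$ for $|t|\le t_0$. Take $w$ so small that $(1-4w)(G(t_0)-G(0))\ge wk(1,0)$. Then $V(t,0)\ge V(0,0)$ for all $t$.

At $(0,0)$ the maximizers are $v=\pm1$. At both, the $u$-derivative is $-w(\psi(1)-\psi(\gamma))<0$. Thus $V(0,u)<\inf_tV(t,0)$ for small $u>0$, and we conclude as before. ∎

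**Proof of Theorem 3.2.2:** (i) If $m<n/2-p$, any half of the sample contains $p+1$ original points. By general position, the MAD is then bounded below uniformly in $a$ and in the replacements. It is bounded above by the diameter of the original sample. Apply Proposition 2.1, with $Q$ carried by the retained points.

(iii) This is the construction above for the known scale, with $w=1/n$.

(ii) Replace $x_n$ by $y$. By the argument in (i), the scale stays between positive constants. When $a^\tau y$ exceeds a constant, it equals a continuous function $\sigma(a)$ that does not involve $y$. Let $e$ minimize $\sigma$. After rescaling the data in the MAD case, $\sigma(e)=1$. Every $b=a/\sigma(a)$ then has $\|b\|\le1$, so that
$$e^\tau(b-e)\le-\|b-e\|^2/2.\tag{5.7}$$

Let $R\to\infty$ with $R\psi(2R)\to\infty$, and let $t$ minimize
$$\sum_{i<n}\rho(e^\tau x_i-t)+\rho(R-t).\tag{5.8}$$
Comparison with $t=0$ and (2.2) show that $(n-2)\rho(t)$ is bounded. Hence $t$ is bounded. With $r=R-t$, we get $\kappa=r\psi(r)\to\infty$. Put $\psi_i=\psi(e^\tau x_i-t)$. Minimality gives $\sum_{i<n}\psi_i+\psi(r)=0$.

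Let $\Pi$ be the projection on $e^\perp$, and choose
$$y=Re-\psi(r)^{-1}\,\Pi\sum_{i<n}\psi_ix_i.$$
Fix $L$, and let $\theta=te+u$ with $u\perp e$ and $\|u\|\le L$. Define
$$J(b)=\sum_{i<n}\rho(b^\tau(x_i-\theta))+\rho(b^\tau(y-\theta)).$$
The choice of $y$ gives $\nabla J(e)=(\kappa+O(1))e$.

Consider $b=a/s(a)$. By symmetry, assume $b^\tau(y-\theta)\ge0$. If $b^\tau(y-\theta)<r/2$, then $J(b)\le J(e)-\kappa/2+C_L$. Otherwise $s(a)=\sigma(a)$. Use concavity of $\rho$ on $[z_0,\infty)$ for the last term of $J$, and the Lipschitz property of $\psi$ for the others. With (5.7), this gives
$$J(b)-J(e)\le\nabla J(e)^\tau(b-e)+C_L\|b-e\|^2\le(C_L'-\kappa/2)\|b-e\|^2.$$
For large $R$, therefore, $nO_\rho(\theta)=J(e)$. This is the minimum of (5.8), which bounds $nO_\rho$ from below everywhere. So the deepest points include a disc of radius $L$. ∎

**Proof of Theorem 3.2.3:** The upper bound is Proposition 2.1 with $K=2$, $A\le\mu$ and $s_\pm=1$. For a loss in $(U)$ with $K=\infty$, the lower bound follows from Theorem 3.2.1(ii).

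In the remaining cases, let $H$ be the point mass at $Re_1$, and fix $0<\gamma<1$. The direction $e_1$ gives
$$O_\rho(\theta)\ge(1-\epsilon)\mu+\epsilon\rho((1-\gamma)R),\qquad\|\theta\|\le\gamma R,\tag{5.9}$$
while $O_\rho(Re_1)\le(1-\epsilon)E\rho(R+|Z|)$.

Under $(B)$, let $R\to\infty$. The two bounds tend to $(1-\epsilon)\mu+\epsilon$ and $1-\epsilon$. The second is the smaller when $\epsilon>(1-\mu)/(2-\mu)$, and then $b^-(\epsilon)=\infty$.

For logarithmic $\rho$, choose $\gamma$ with $-K\log(1-\gamma)\le\mu/4$. By (2.3), the right side of (5.9) is at least $\epsilon\rho(R)+3\mu/8$. For $R\ge1$,
$$O_\rho(Re_1)\le\epsilon\rho(R)+(1-2\epsilon)(\rho(1)+K\log R)+KE|Z|/R.$$
Take $R=\exp\{\mu/(8K(1-2\epsilon))\}$. As $\epsilon\uparrow1/2$, the last bound is $\epsilon\rho(R)+\mu/8+o(1)$. Hence $b^-(\epsilon)\ge\gamma R$. ∎

**Proof of Theorem 4.1:** Since $|g-\rho|\le\lambda\|\psi\|_\infty$, Proposition 2.1 holds for $O_g$ after subtracting $2\lambda\|\psi\|_\infty$ from its right side. This proves (i).

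For (ii), put $\Delta=\sqrt{p/n}$ and write $P=(1-\epsilon)F_n+\epsilon H$, where $F_n$ is the clean empirical distribution. Constants depend only on the quantities listed in the theorem, and $\Delta$ may be assumed small. Let $T$ be a large constant. By Markov's inequality, with probability at least $1-\delta$, the errors of $F_n$ are at most $C\Delta$ over halfspaces and over $\{g(b^\tau x-t):\|b\|,|t|\le T\}$. We work on this event.

As in the proof of Theorem 3.2.1(i), $s_-\le s(a)\le s_+$, with constants not depending on $T$. Each projection of $P$ is within Kolmogorov distance $\epsilon+C\Delta$ of the law of $Z$, whose density is positive and continuous. So $|s(a)-1|\le C(\Delta+\epsilon)$.

For $T\ge\max\{\lambda,1/s_-\}$ and small $\Delta$, the constant $A$ of Proposition 2.1 is at most $E\rho(Z/s_-)+1$. All deepest points therefore satisfy $\|\theta\|\le L$, where $L$ does not depend on $T$. Take also $T\ge L/s_-$. Then, with $b=a/s(a)$,
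$$\Big|\int g(b^\tau(x-\theta))\,dF_n-G(\lambda+a^\tau\theta)\Big|\le C(\Delta+\epsilon),\qquad\|\theta\|\le L.\tag{5.10}$$

If $f_Z$ is the density of $Z$, then
$$G'(t)=\int_0^\infty\psi(u)\{f_Z(u-t)-f_Z(u+t)\}\,du$$
is continuous and positive for $t>0$. So $G(\lambda+t)\ge G(\lambda)+\gamma t$ on $[0,L]$ for some $\gamma>0$.

Let $\theta$ be deepest. Fix a unit vector $a_0$, and average over the half circle used in Proposition 2.1. On it $a^\tau\theta\ge0$ and $\langle a^\tau\theta\rangle=2\|\theta\|/\pi$. By (5.1) and the Lipschitz property of $\rho$, every $x$ satisfies
$$\langle g(b^\tau(x-\theta))\rangle\ge g\big(a_0^\tau x/s(a_0)\big)-C.$$
Use this inequality under $H$. Under $F_n$, use (5.10) at $(a,\theta)$ and at $(a_0,0)$. The result is
$$O_g(\theta)\ge\int g\big(a_0^\tau x/s(a_0)\big)dP+\gamma\|\theta\|/\pi-C(\Delta+\epsilon).$$
Take the supremum over $a_0$. Since $O_g(\theta)\le O_g(0)$, we conclude that $\|\theta\|\le C(\Delta+\epsilon)$. ∎

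## References

[1] Adrover, J.G. and Ruiz, M. (2025). Bias robustness of depth estimators in multivariate settings. arXiv:2505.07383.

[2] Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46** 1932-1960.

[3] Crandall, M.G., Ishii, H. and Lions, P.-L. (1992). User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* **27** 1-67.

[4] Danskin, J.M. (1967). *The Theory of Max-Min.* Springer, Berlin.

[5] Depersin, J. and Lecué, G. (2023). On the robustness to adversarial corruption and to heavy-tailed data of the Stahel-Donoho median of means. *Inf. Inference* **12** 814-850.

[6] Donoho, D.L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* **20** 1803-1827.

[7] Huber, P.J. (1984). Finite sample breakdown of M- and P-estimators. *Ann. Statist.* **12** 119-126.

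[8] Minty, G.J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** 341-346.

[9] Mizera, I. and Müller, C.H. (1999). Breakdown points and variation exponents of robust M-estimators in linear models. *Ann. Statist.* **27** 1164-1177.

[10] Paindaveine, D. and Van Bever, G. (2018). Halfspace depths for scatter, concentration and shape matrices. *Ann. Statist.* **46** 3276-3307.

[11] She, Y., Tang, S. and Liu, J. (2021). On generalization and computation of Tukey's depth: Part I. arXiv:2112.08475.

[12] Tukey, J.W. (1975). Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians* **2** 523-531, Vancouver.

[13] van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[14] Zhang, J. (2002). Some extensions of Tukey's depth function. *J. Multivariate Anal.* **82** 134-165.

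[15] Zhang, J. and Li, G. (1998). Breakdown properties of location M-estimators. *Ann. Statist.* **26** 1170-1189.

[16] Zuo, Y. (2003). Projection-based depth functions and associated medians. *Ann. Statist.* **31** 1460-1490.
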